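# A Short Proof of the Wilks Phenomenon in Additive Mean Regression, with Extensions to Link Functions and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood gives confidence intervals for a component of a nonparametric additive model without a variance estimate. Its justification is the chi-square limit theorem of Otsu (2011), whose proof depends on stochastic expansions of Horowitz and Mammen (2004). This paper proves that theorem from second moment bounds and Lindeberg's central limit theorem. Under the original assumptions, the proof covers every bandwidth sequence with $nh/(\log n)^2\to\infty$. For every other sequence we show that the original statement is false, and that a local Lindeberg condition restores it. The method extends to a known monotone link function and to quantile regression. In these two models, under regularity conditions, the chi-square limit holds if and only if an explicit bias term vanishes.

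## 1 Introduction

Inference on one component of an additive regression can be carried out in two stages. A series regression removes the other components, and a kernel estimating equation is formed from what remains. Otsu (2011) built empirical likelihood ratios from such equations. His main result, Theorem 2.1, gives the $\chi^2_1$ limit in additive mean regression. His Theorems 3.1 and 4.1 are analogues for a known link function and for quantiles. We keep this numbering.

This paper gives a short, self-contained proof of the main result. Inside the kernel window, the first stage error is a linear image of the data under a matrix whose operator norm tends to zero. This single bound controls both the sum and the sum of squares of the estimating functions, and a deterministic inequality then gives the likelihood ratio. The whole proof is Appendix A.2.

The original statements need some correction. Theorem 2.1 fails for extremely small bandwidths, and we determine exactly which ones. Theorems 3.1 and 4.1 use local constant fitting and need a bias condition, which we show to be necessary and sufficient. For Theorem 3.1 we also assume that the link is monotone.

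The negligibility of the first stage, known as the oracle property, has been studied extensively. Otsu (2011) takes it from Horowitz and Mammen (2004) and Horowitz and Lee (2005). Wang and Yang (2007) split the error of a spline first stage into bias and noise, as we do, and bound the two parts through the individual basis functions. Their result is uniform in the evaluation point and allows dependent data, but concerns piecewise constant splines and $h\asymp n^{-1/5}$. Closest in spirit is Wahl (2014), who bounds the $L^2$ risk of a composition of two least squares fits by geometric arguments; see also Gregory, Mammen and Wahl (2021). Our bound for Gram matrices is the one used by Newey (1997).

On the empirical likelihood side, the local linear statistic with known nuisance components is due to Chen and Qin (2000). The quadratic approximation of the ratio and the device for bounding the multiplier go back to Owen (1988, 2001). Hjort, McKeague and Van Keilegom (2009) compare the dual objective directly with a quadratic, and our Lemma A.3 is an explicit scalar version of their comparison. The extensions use standard tools for sieve M-estimation: the least squares basic inequality (van de Geer, 2000), linearization of the score (He and Shao, 2000; Belloni et al., 2019), and the first-order condition in the direction of a Riesz representer (Shen, 1997). The simplification offered here comes from the operator norm bound on the window, combined with normalization conditional on the covariates.

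Section 2 states the main theorem and shows that the bandwidth restriction is sharp. Sections 3 and 4 treat link functions and quantiles, and Section 5 concludes. The Appendix contains the assumptions and proofs.

## 2 Mean Regression with the Identity Link

We observe an i.i.d. sample $\{Y_i,X_i\}_{i=1}^n$ from

$$Y=\eta(X)+U,\qquad \eta(x)=\mu+m_1(x^1)+\cdots+m_d(x^d),\qquad E[U|X]=0,$$

where $X\in[-1,1]^d$ and $\int_{-1}^1m_j=0$. The object of interest is $m_1(x_0)$ at a fixed $x_0\in[-1,1]$.

Given a basis $\{p_k\}$ and a series length $\kappa$, let

$$P(x)=[1,p_1(x^1),\ldots,p_\kappa(x^1),\ldots,p_1(x^d),\ldots,p_\kappa(x^d)]'\in\mathbb R^D,\qquad D=\kappa d+1.$$

Let $\bar P(x)$ be $P(x)$ with the $\kappa$ entries involving $x^1$ replaced by zeros. The first stage computes the least squares coefficient $\hat\theta$ of $Y_i$ on $P(X_i)$ and sets $\tilde Y_i=Y_i-\bar P(X_i)'\hat\theta$.

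For a kernel $K$ and a bandwidth $h$, the local linear weights are

$$\tilde K_i=K(z_i)(S_2-S_1z_i),\qquad z_i=\frac{X_i^1-x_0}{h},\qquad S_j=\frac1{nh}\sum_{i=1}^nK(z_i)z_i^j .$$

Fix an open interval $\mathbb V\subset(-1,\infty)$ containing $0$. For $g\in\mathbb R^n$, define

$$\mathcal L(g)=2\sup\Big\{\sum_{i=1}^n\log(1+\lambda g_i):\ \lambda g_i\in\mathbb V\text{ for all }i\Big\}.$$

Multiplying $g$ by a nonzero scalar does not change $\mathcal L(g)$. Otsu's statistic is $\ell(a)=\mathcal L(g)$ with $g_i=\tilde K_i(\tilde Y_i-a)$.

The Lindeberg condition for the kernel window reads

$$\frac1hE\Big[U^2\,I\big\{|X^1-x_0|\le h,\ |U|>\epsilon\sqrt{nh}\big\}\Big]\to0\quad\text{for every }\epsilon>0. \tag{L}$$

**Theorem 2.1.** *Let $x_0\in[-1,1]$. If Assumptions 1–4 in Appendix A.1 and (L) hold, then*

$$\ell(m_1(x_0))\xrightarrow{d}\chi_1^2 .$$

Assumptions 1–4 are implied by those of Otsu (2011). In place of (L), he assumes the unconditional moment bound

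$$E|U|^j\le C^{j-2}j!\,E[U^2]\quad\text{for all }j\ge2\text{ and some }C<\infty. \tag{M}$$

The next result shows that Theorem 2.1 contains his statement for every bandwidth sequence for which that statement is true.

**Proposition 2.2.** *Let $K$ and $h$ satisfy Assumption 4.*

*(i) If $nh/(\log n)^2\to\infty$, then (M) implies (L) at every $x_0$.*

*(ii) Otherwise, there are a distribution and a basis satisfying all the conditions that Otsu (2011, Theorem 2.1) places on them, including (M), such that $\ell(m_1(0))$ is not bounded in probability for any series length he allows.*

**Remark 2.1 (Idea of the proof).** The first stage Gram matrix has eigenvalues of order $n$. The nuisance regressors $\bar P(x)$ do not depend on $x^1$, so they cannot concentrate on the window $|x^1-x_0|\le h$. Their Gram matrix over the window has norm $O_p(nh+\kappa^2)$. The ratio, $O_p(h+\kappa^2/n)$, bounds the squared norm of the map from the data to the nuisance fit on the window. We need no asymptotic linear form or uniform rate for $\hat\theta$, no limits of kernel moments, no asymptotic variance, and no expansion of the Lagrange multiplier.

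**Remark 2.2 (Weaker assumptions).** Neither the density of $X$ nor $Var(U|X=x)$ has to be continuous, and $x_0=\pm1$ needs no separate treatment. Any $\kappa\asymp n^v$ with $1/5\le v<1/2$ is allowed, compared with $4/15<v<3/10$ originally. Condition (L) holds for all bandwidths in Assumption 4 if $U$ is independent of $X$, or if $E[|U|^p|X]$ is bounded for some $p>2$. In particular, no bandwidth is excluded if (M) is read conditionally on $X$.

## 3 Mean Regression with a Known Link

Now let $Y=F(\eta(X))+U$ with $E[U|X]=0$ and $F$ known. The first stage estimator $\hat\theta$ minimizes $\sum_i\{Y_i-F(P(X_i)'\theta)\}^2$ over a compact set $\Theta_\kappa$. Otsu's statistic is $\ell_F(a)=\mathcal L(g)$ with

$$g_i=K(z_i)\,\{Y_i-F(a+\bar P(X_i)'\hat\theta)\}\,F'(a+\bar P(X_i)'\hat\theta).$$

Local constant weights do not cancel the slope of $m_1$. To describe the resulting bias, let $f$ be the density of $X$ and put $\gamma(x)=F'(\eta(x))^2$. Define

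$$\phi(t)=\int\gamma(t,\tilde x)f(t,\tilde x)\,d\tilde x,\qquad B_n=\sqrt{nh^3}\;m_1'(x_0)\int K(z)\,z\,\phi(x_0+hz)\,dz, \tag{1}$$

where $\tilde x=(x^2,\ldots,x^d)$ and $\phi=0$ outside $[-1,1]$.

**Theorem 3.1.** *Let $x_0\in[-1,1]$. Suppose that (L) and Assumptions 1–5, which include monotonicity of $F$, hold. Then*

$$\ell_F(m_1(x_0))\xrightarrow{d}\chi^2_1\quad\text{if and only if}\quad B_n\to0 .$$

**Remark 3.1 (Bias condition).** We always have $B_n=O(\sqrt{nh^3})$. If $|x_0|<1$ and $\phi$ is Lipschitz near $x_0$, the symmetry of $K$ gives $B_n=O(\sqrt{nh^5})\to0$. Otsu's smoothness assumption on $f$ therefore gives $B_n\to0$ at every interior point. At $x_0=\pm1$ with $m_1'(x_0)\ne0$, we have $|B_n|\asymp\sqrt{nh^3}$, so the original conclusion requires $nh^3\to0$ there.

**Remark 3.2 (Monotonicity).** The original assumptions restrict $F$ only on a bounded interval, which does not identify the first stage. For $F(t)=t^2$ and a symmetric cube $\Theta_\kappa$, both $\hat\theta$ and $-\hat\theta$ are minimizers. We add monotonicity, which covers the logit, probit and exponential links. We do not claim that it is the weakest possible repair.

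## 4 Quantile Regression

Finally, let $Y=\eta(X)+U$ with $\Pr\{U\le0|X\}=\tau\in(0,1)$. Here $\hat\theta$ minimizes $\sum_i\rho_\tau(Y_i-P(X_i)'\theta)$ over $\mathbb R^D$, where $\rho_\tau(u)=u(\tau-I\{u\le0\})$. Otsu's statistic is $\ell_\tau(a)=\mathcal L(g)$ with

$$g_i=K(z_i)\big(\tau-I\{Y_i-\bar P(X_i)'\hat\theta\le a\}\big).$$

Define $B_n$ by (1) with $\gamma(x)=f_U(0|x)$, the conditional density of $U$ at zero.

**Theorem 4.1.** *Let $x_0\in[-1,1]$ and $\tau\in(0,1)$. Suppose that Assumptions 1–4 and 6 hold. Then*

$$\ell_\tau(m_1(x_0))\xrightarrow{d}\chi^2_1\quad\text{if and only if}\quad B_n\to0 .$$

**Remark 4.1 (Bias condition).** No moment of $U$ is needed. As in Remark 3.1, $B_n\to0$ if $nh^3\to0$, or if $x_0$ is interior and $f_U(0|x)f(x)$ is Lipschitz in $x^1$. The original assumptions allow $f_U(0|x)$ to jump at $x^1=x_0$. In that case $|B_n|$ can be of order $\sqrt{nh^3}$ even at an interior point.

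## 5 Conclusion

In additive mean regression, the chi-square limit follows from one operator norm bound, Lindeberg's theorem, and an inequality for the logarithm. After linearization of the score, the same bound handles monotone links and quantiles, subject to the bias condition $B_n\to0$. All results here are pointwise in $x_0$ and of first order. Uniform inference and coverage error expansions would require finer control of the first stage.

## A Mathematical Appendix

### A.1 Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

1. (Data) The sample is i.i.d. The density $f$ of $X$ on $[-1,1]^d$ is bounded above and away from zero. In the two mean models, so is $Var(U|X)$.

2. (Components) Each $m_j$ is twice continuously differentiable on $[-1,1]$ and integrates to zero.

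3. (Basis and series length)

   (i) The $p_k$ are orthonormal in $L^2[-1,1]$ and integrate to zero, and $\sup_x|P(x)|^2\le C\kappa$.

   (ii) For each $\kappa$ there is $\theta_0\in\mathbb R^D$ with $\sup_x|\eta(x)-P(x)'\theta_0|\le C\kappa^{-2}$.

   (iii) $\kappa\to\infty$, $\kappa^2/n\to0$ and $nh\kappa^{-4}\to0$.

4. (Kernel and bandwidth) $K$ is a bounded symmetric density that vanishes outside $[-1,1]$. Also $nh\to\infty$ and $nh^5\to0$.

5. (Link model)

   (i) $F$ is differentiable and monotone on $\mathbb R$. On an open interval containing the range of $\eta$, $|F'|$ is bounded away from zero and $F''$ exists and is Lipschitz.

   (ii) For large $\kappa$, the set $\Theta_\kappa$ contains a ball of fixed radius around $\theta_0$.

   (iii) (M) holds, and $\kappa\asymp n^v$ with $1/5\le v<1/3$.

6. (Quantile model) $U$ has a conditional density $f_U(u|x)$. For $u$ near zero and uniformly in $x$, it is bounded above and away from zero and is Lipschitz in $u$. Also $\kappa\asymp n^v$ with $1/5\le v<1/4$.

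Under Assumption 4, condition 3(iii) holds whenever $\kappa\asymp n^v$ with $1/5\le v<1/2$. The ranges of $v$ in Assumptions 5 and 6 contain Otsu's. His conditions on $F$ give the local part of 5(i) when his bound $C_m$ on $|m_j|$ is strict. His $\Theta_\kappa$ is a cube of fixed side with the true series coefficients in its interior. This implies 5(ii), because by Bessel's inequality those coefficients tend to zero and their vector is within $O(\kappa^{-2})$ of $\theta_0$.

### A.2 Proof of Theorem 2.1

Call $(X_1,\ldots,X_n)$ the design, and let $E_X$ denote expectation given the design. By the conditional Markov inequality, an $O_p$ or $o_p$ bound on $E_X|T_n|$ gives the same bound on $T_n$. We abbreviate "with probability approaching one" to w.p.a.1, and work on the design events in Lemma A.1(i) and (iii) below.

Put $I_i=I\{|z_i|\le1\}$, $\eta_i=\eta(X_i)$, $\beta=m_1'(x_0)$, $\hat\delta=\hat\theta-\theta_0$, and

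$$P_i=P(X_i),\qquad b_i=\eta_i-P_i'\theta_0,$$

$$\bar P_i=I_i\bar P(X_i),\qquad \bar b_i=I_i\{\eta_i-m_1(x_0)-\bar P_i'\theta_0\}.$$

Let $\mathbf P$ and $\bar{\mathbf P}$ be the matrices with rows $P_i'$ and $\bar P_i'$, and let $\mathbf U=(U_1,\ldots,U_n)'$.

*Approximation errors.* Averaging $\eta(x)-P(x)'\theta_0$ over $x^1\in[-1,1]$ shows that $|\eta(x)-m_1(x^1)-\bar P(x)'\theta_0|\le C\kappa^{-2}$. Taylor's formula for $m_1$ and $\sum_iI_i=O_p(nh)$ then give

$$\bar b_i=\beta hz_iI_i+q_i,\qquad |q|^2\le C(h^4+\kappa^{-4})\sum_iI_i\xrightarrow{p}0 . \tag{2}$$

Since $|b|^2\le Cn\kappa^{-4}$, we also have

$$(h+\kappa^2/n)(1+|b|^2)\le C(h+\kappa^2/n+nh\kappa^{-4}+\kappa^{-2})\to0 . \tag{3}$$

*The first stage.* The least squares formula gives $\bar{\mathbf P}\hat\delta=H(\mathbf U+b)$, where $H=\bar{\mathbf P}(\mathbf P'\mathbf P)^{-1}\mathbf P'$. By Lemma A.1(i) and (ii),

$$\|H\|^2=\|\bar{\mathbf P}(\mathbf P'\mathbf P)^{-1}\bar{\mathbf P}'\|=O_p(h+\kappa^2/n). \tag{4}$$

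For $I_i=1$,

$$\tilde Y_i-m_1(x_0)=U_i+\bar b_i-\bar P_i'\hat\delta=U_i+\beta hz_i+R_i,\qquad R=q-Hb-H\mathbf U .$$

By (2)–(4), every design-measurable $a\in\mathbb R^n$ satisfies

$$E_X(a'R)^2\le\epsilon_n|a|^2,\qquad \epsilon_n=|q-Hb|^2+C\|H\|^2\xrightarrow{p}0 . \tag{5}$$

*The statistic.* Let $w_i=\tilde K_i/s$, where $s^2=\sum_i\tilde K_i^2E_XU_i^2$. Lemma A.1(iii) with $\alpha=(0,1)$ shows that $S_2>0$, and with $\alpha=(S_2,-S_1)$ it then shows that $s>0$. We have $|w|\le C$ by Assumption 1. By scale invariance, $\ell(m_1(x_0))=\mathcal L(g)$ with

$$g_i=w_iU_i+r_i,\qquad r_i=w_i(\beta hz_i+R_i).$$

The local linear weights satisfy $\sum_iw_iz_i=0$ exactly. Applying (5) to $a=w$ and to the coordinate vectors gives

$$E_X\Big(\sum_ir_i\Big)^2\le C\epsilon_n\xrightarrow{p}0,\qquad E_X\sum_ir_i^2\le C(h^2+\epsilon_n)\xrightarrow{p}0 .$$

By Lemma A.2, $\sum_ig_i\xrightarrow{d}N(0,1)$, $\sum_ig_i^2\xrightarrow{p}1$ and $\max_i|g_i|\xrightarrow{p}0$. Lemma A.3 now gives $\mathcal L(g)=(\sum_ig_i)^2+o_p(1)\xrightarrow{d}\chi_1^2$. ∎

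**Lemma A.1.** *Under Assumptions 1, 3 and 4:*

*(i) w.p.a.1, all eigenvalues of $\mathbf P'\mathbf P$ lie in $[cn,Cn]$;*

*(ii) $\|\bar{\mathbf P}\|^2=O_p(nh+\kappa^2)$;*

*(iii) w.p.a.1, $\sum_iK(z_i)^2(\alpha_0+\alpha_1z_i)^2\ge c\,nh|\alpha|^2$ for all $\alpha\in\mathbb R^2$.*

**Proof.** Let $A=\sum_i\xi_i\xi_i'$ for i.i.d. vectors $\xi_i$. Summing the variances of the entries gives

$$E\|A-EA\|^2\le nE|\xi_1|^4 .$$

(i) Take $\xi_i=P_i$. Since $\int P(x)P(x)'dx=\mathrm{diag}(2^d,2^{d-1},\ldots,2^{d-1})$, the eigenvalues of $EA$ lie in $[cn,Cn]$. The deviation $\|A-EA\|$ is $O_p(\kappa\sqrt n)=o_p(n)$.

(ii) Take $\xi_i=\bar P_i$. As $\bar P(x)$ does not depend on $x^1$, the same orthogonality gives $\|EA\|\le Cnh$. The deviation is $O_p(\kappa\sqrt{nh})=O_p(nh+\kappa^2)$.

(iii) Take $\xi_i=K(z_i)(1,z_i)'$. Choose $J=[0,1]$ or $J=[-1,0]$ so that $x_0+hJ\subset[-1,1]$ for $h\le1$. Then

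$$\alpha'(EA)\alpha\ge c\,nh\int_JK(z)^2(\alpha_0+\alpha_1z)^2dz\ge c\,nh|\alpha|^2,$$

because $K>0$ on a subset of $J$ of positive measure. The deviation is $O_p(\sqrt{nh})=o_p(nh)$. ∎

**Lemma A.2.** *Let Assumptions 1 and 4 hold. Let $e_i$ be a fixed function of $(Y_i,X_i)$ with $E_Xe_i=0$ and $c\le E_Xe_i^2\le C$, which satisfies (L) in place of $U$. Let $w_i=K(z_i)(\alpha_0+\alpha_1z_i)$, where $\alpha$ is design-measurable and $\sum_iw_i^2E_Xe_i^2=1$ w.p.a.1. If $g_i=w_ie_i+r_i$ with $|r|\xrightarrow{p}0$, then*

$$\sum_iw_ie_i\xrightarrow{d}N(0,1),\qquad \sum_ig_i^2\xrightarrow{p}1,\qquad \max_i|g_i|\xrightarrow{p}0 .$$

**Proof.** By Lemma A.1(iii), $|\alpha|^2\le C/(nh)$, so $w_i^2\le CI_i/(nh)$. For each $\epsilon>0$,

$$\Lambda_n(\epsilon):=\sum_iE_X\big[w_i^2e_i^2I\{|w_ie_i|>\epsilon\}\big]\le\frac C{nh}\sum_iI_iE_X\big[e_i^2I\{|e_i|>c\epsilon\sqrt{nh}\}\big].$$

The mean of the right side tends to zero by (L). Every subsequence thus has a further subsequence along which, almost surely, $\Lambda_n(1/k)\to0$ for all $k$. Lindeberg's theorem given the design, followed by bounded convergence, proves the first claim.

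Given the design, $\max_i|w_ie_i|>\epsilon$ has probability at most $\Lambda_n(\epsilon)/\epsilon^2$. The truncated sum $\sum_iw_i^2e_i^2I\{|w_ie_i|\le\epsilon\}$ has conditional mean $1-\Lambda_n(\epsilon)$ and conditional variance at most $\epsilon^2$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the other two claims when $r=0$. Adding $r$ changes the Euclidean and maximum norms by at most $|r|$. ∎

**Lemma A.3.** *For $g\neq0$, put $S=\sum_ig_i$, $V=\sum_ig_i^2$, $M=\max_i|g_i|$ and $\epsilon=M|S|/V$. If $\epsilon<1/2$ and $\pm\epsilon\in\mathbb V$, then*

$$(1-2\epsilon)\frac{S^2}V\le\mathcal L(g)\le\frac1{1-2\epsilon}\frac{S^2}V .$$

**Proof.** For $u>-1$ we have $u-\log(1+u)=u^2\int_0^1t(1+tu)^{-1}dt$. Hence $\Phi(\lambda)=2\sum_i\log(1+\lambda g_i)$ satisfies

$$2\lambda S-\frac{\lambda^2V}{1-|\lambda|M}\le\Phi(\lambda)\le2\lambda S-\frac{\lambda^2V}{1+|\lambda|M},$$

where the left inequality requires $|\lambda|M<1$. The admissible choice $\lambda=S/V$ gives the lower bound.

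If $\Phi(\lambda)>0$, the right inequality forces $|\lambda|M/(1+|\lambda|M)<2\epsilon$, that is, $1/(1+|\lambda|M)>1-2\epsilon$. Then $\Phi(\lambda)\le2\lambda S-(1-2\epsilon)\lambda^2V$. Maximizing this quadratic gives the upper bound. ∎

### A.3 Proof of Proposition 2.2

**Proof of (i).** Condition (M) implies $E[U^2e^{c|U|}]<\infty$ for some $c>0$. Since $1/h\le n$ eventually, the left side of (L) is at most $Cn\exp(-c\epsilon\sqrt{nh})$, which tends to zero.

**Proof of (ii).** Take $d=2$, $X$ uniform, $\eta=0$, $\theta_0=0$, $x_0=0$, and the basis $\{\cos k\pi t,\sin k\pi t\}_{k\ge1}$. Let $A=1+\log(1/|X^1|)$, with $A=1$ if $X^1=0$. Given $X$, let

$$U=\begin{cases}A&\text{with probability }1/(1+A^2),\\-1/A&\text{otherwise.}\end{cases}$$

Then $E[U|X]=0$, $E[U^2|X]=1$ and $|U|\le A$. Since $A-1$ is standard exponential, $E|U|^j\le EA^{j-2}\le e\,(j-2)!\le j!$ for $j\ge3$. Thus (M) holds. The density and conditional variance are constant, and $E[P(X)P(X)']=\mathrm{diag}(1,\frac12,\ldots,\frac12)$. The remaining original conditions therefore hold as well.

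Pass to a subsequence with $nh\le C\log^2n$. An observation has $I_i=1$ and $U_i>0$ with probability at most $h/\log^2(1/h)\le C/n$. The event $\mathcal E_n$ that no observation is of this kind thus has probability bounded away from zero. Also $\min_i|X_i^1|\ge n^{-2}$ w.p.a.1. On both events, for large $n$,

$$\frac1{3\log n}\le-U_i\le\frac2{\log n}\quad\text{whenever }I_i=1 .$$

The bound (5) did not use (L). Here $q=b=0$ and $\kappa=O(n^{3/10})$, so it gives $\sum_iI_iR_i^2=O_p(n^{-2/5}\log^2n)$. Hence $\max_iI_i|R_i|=o_p(1/\log n)$. By Chebyshev's inequality, $S_1\xrightarrow{p}0$ and $S_2\xrightarrow{p}\frac12\int z^2K(z)dz>0$.

It follows that on $\mathcal E_n$, outside an event of vanishing probability, $g_i=\tilde K_i(U_i+R_i)$ satisfies

$$cK(z_i)\le-g_i\log n\le CK(z_i)\quad\text{for all }i .$$

For a small constant $c_0>0$, the choice $\lambda=-c_0\log n$ is then admissible and gives $\ell(m_1(0))\ge c\sum_iK(z_i)$. The last sum tends to infinity in probability. ∎

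### A.4 Proof of Theorems 3.1 and 4.1

Keep the notation of Appendix A.2. Relations (2) and (3) and Lemmas A.1–A.3 do not involve $\hat\theta$, so they remain valid. Define the score at the index $\eta_i+u$ by

$$\psi_i(u)=\begin{cases}\{Y_i-F(\eta_i+u)\}F'(\eta_i+u)&\text{(link)},\\ \tau-I\{U_i\le u\}&\text{(quantile)}.\end{cases}$$

Put $e_i=\psi_i(0)$, $\gamma_i=\gamma(X_i)\in[c,C]$ and $\Gamma=\mathrm{diag}(\gamma_i)$. In the link model $e_i=U_iF'(\eta_i)$. In the quantile model $e_i$ is bounded and has conditional variance $\tau(1-\tau)$. In both, $e_i$ satisfies the conditions of Lemma A.2.

Let $w_i=K(z_i)/s$ with $s^2=\sum_iK(z_i)^2E_Xe_i^2$. The statistic at $m_1(x_0)$ equals $\mathcal L(g)$, where $g_i=w_i\psi_i(\bar P_i'\hat\delta-\bar b_i)$. Lemma A.4(ii) below and Lemma A.2 give $\sum_ig_i^2\xrightarrow{p}1$, $\max_i|g_i|\xrightarrow{p}0$, and

$$\sum_ig_i=w'e+w'\Gamma\bar b-w'\Gamma\bar{\mathbf P}\hat\delta+o_p(1). \tag{6}$$

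To remove the term in $\hat\delta$, take $a=\mathbf P(\mathbf P'\Gamma\mathbf P)^{-1}\bar{\mathbf P}'\Gamma w$. Then $a'\Gamma\mathbf P=w'\Gamma\bar{\mathbf P}$, and Lemma A.1 gives $|a|^2=O_p(h+\kappa^2/n)$, as in (4). By Lemma A.4(ii) and (iii), followed by (3),

$$w'\Gamma\bar{\mathbf P}\hat\delta=a'\Gamma\mathbf P\hat\delta=a'e+a'\Gamma b+o_p(1)=O_p\big(|a|(1+|b|)\big)+o_p(1)=o_p(1).$$

Next, (2) gives $w'\Gamma\bar b=\beta hs^{-1}\sum_iK(z_i)z_i\gamma_i+o_p(1)$. This sum and $s^2$ each differ from their means by $O_p(\sqrt{nh})$. With $\omega_n^2=E[s^2]/(nh)\in[c,C]$, equation (6) becomes

$$\sum_ig_i=w'e+(1+o_p(1))B_n/\omega_n+o_p(1),\qquad w'e\xrightarrow{d}Z\sim N(0,1).$$

Along any subsequence on which $B_n/\omega_n\to B\in\mathbb R$, Lemma A.3 gives $\mathcal L(g)\xrightarrow{d}(Z+B)^2$. This limit is $\chi^2_1$ exactly when $B=0$.

Along a subsequence on which $|B_n|\to\infty$, take $\lambda=\mathrm{sign}(\sum_ig_i)$, which is admissible w.p.a.1. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\mathcal L(g)\ge2|\sum_ig_i|-2\sum_ig_i^2\xrightarrow{p}\infty$. Both theorems follow. ∎

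**Lemma A.4.** *Suppose that the assumptions of Theorem 3.1 or Theorem 4.1 hold. Let $\nu_n=\sqrt{\kappa/n}\,\log^2n$, and let $a\in\mathbb R^n$ be design-measurable with $|a|=O_p(1)$.*

*(i) $|\hat\delta|\le\nu_n$ w.p.a.1.*

*(ii) Let $(\xi_i,\pi_i)$ stand for either $(P_i,b_i)$ or $(\bar P_i,\bar b_i)$, and put $u_i=\xi_i'\hat\delta-\pi_i$. Then*

$$\sum_ia_i\{\psi_i(u_i)-e_i+\gamma_iu_i\}\xrightarrow{p}0,\qquad\sum_ia_i^2\{\psi_i(u_i)-e_i\}^2\xrightarrow{p}0 .$$

*(iii) If $a$ lies in the column space of $\mathbf P$, then $\sum_ia_i\psi_i(P_i'\hat\delta-b_i)\xrightarrow{p}0$.*

The proof uses two standard facts. First, $k$ affine functions on $\mathbb R^D$ produce at most $(2k+1)^D$ sign vectors in $\{-,0,+\}^k$. This follows from the count of faces of a hyperplane arrangement (Buck, 1943).

Second, let $\zeta_1(t),\ldots,\zeta_n(t)$ be independent processes. Suppose that in each realization the vector $\zeta(t)$ takes at most $N$ values as $t$ varies. Symmetrization and the bound for a maximum of finitely many Rademacher sums (see Boucheron, Lugosi and Massart, 2013) give

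$$E\sup_t\Big|\sum_i\{\zeta_i(t)-E\zeta_i(t)\}\Big|\le2\sqrt{2\log(2N)}\;E\sup_t|\zeta(t)| . \tag{7}$$

We apply (7) given the design. Note that $|b|^2=O(\kappa)$ because $v\ge1/5$, and that $\sqrt\kappa\,\nu_n\to0$.

**Proof of (i), link model.** Let $G_i(\theta)=F(P_i'\theta)-F(\eta_i)$ and $\hat G=G(\hat\theta)$. We have $|\mathbf U-\hat G|\le|\mathbf U-G(\theta_0)|$, $|G(\theta_0)|^2=O(\kappa)$ and $\mathbf U'G(\theta_0)=O_p(\sqrt\kappa)$. Hence $|\hat G|\le n$ w.p.a.1, and

$$|\hat G|^2\le2\mathbf U'\hat G+O_p(\kappa). \tag{8}$$

Let $\mathcal G$ consist of the vectors $G(\theta)$ with $|G(\theta)|\le n$, with each coordinate rounded down to a multiple of $1/n$. Since $F$ is monotone, the sign of one affine function of $\theta$ decides whether $G_i(\theta)\ge k/n$. Only $O(n^3)$ pairs $(i,k)$ matter, so $\log\#\mathcal G=O(\kappa\log n)$.

By (M), $E\max_i|U_i|=O(\log n)$. Applying (7) to $\zeta_i(y)=U_iy_i/|y|$ gives

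$$\max_{y\in\mathcal G\setminus\{0\}}|\mathbf U'y|/|y|=O_p(\sqrt\kappa\log^{3/2}n).$$

Rounding changes $|\hat G|$ by at most $1$, and changes $\mathbf U'\hat G$ by at most $n^{-1}\sum_i|U_i|=O_p(1)$. Thus (8) yields $|\hat G|^2=O_p(\kappa\log^3n)$.

Assumption 5(i) gives $|\hat G_i|\ge c\min\{|P_i'\hat\delta-b_i|,1\}$. Therefore

$$\sum_i\min\{(P_i'\hat\delta)^2,1\}=O_p(\kappa\log^3n).$$

Suppose $|\hat\delta|>\nu_n$. Shrinking $\hat\delta$ to length $\nu_n$ does not increase this sum and makes the truncation inactive. By Lemma A.1(i), the sum is then at least $cn\nu_n^2=c\kappa\log^4n$. This event has vanishing probability.

**Proof of (i), quantile model.** The criterion is convex in $\delta=\theta-\theta_0$ and has the subgradient $-\Psi(\delta)$, where $\Psi(\delta)=\sum_iP_i\psi_i(P_i'\delta-b_i)$.

Take a $1/2$-net of the unit sphere of $\mathbb R^D$ with at most $5^D$ points. The norm of a vector is at most twice its largest inner product with a net point. Apply (7) to $\zeta_i(y,\delta)=y'P_i\psi_i(P_i'\delta-b_i)$, with $y$ in the net and $N=5^D(2n+1)^D$. Since $|\zeta|\le\|\mathbf P\|\le C\sqrt n$,

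$$\sup_\delta|\Psi(\delta)-E_X\Psi(\delta)|=O_p(\sqrt{n\kappa\log n}).$$

For small $u\neq0$, we have $-E_X\psi_i(u)/u\in[c,C]$. So $|\delta|=\nu_n$ implies $\delta'E_X\Psi(\delta)\le-c|\mathbf P\delta|^2+C|b|^2$. Consequently,

$$\sup_{|\delta|=\nu_n}\delta'\Psi(\delta)\le-c\kappa\log^4n+O_p(\kappa\log^{5/2}n),$$

which is negative w.p.a.1. By the subgradient inequality, the criterion at $t\delta$ then exceeds its value at $\delta$ whenever $t>1$ and $|\delta|=\nu_n$. No minimizer lies outside the ball.

**Proof of (ii).** Work on the event in (i). There,

$$\max_i|u_i|\le\bar u_n:=C(\sqrt\kappa\,\nu_n+h+\kappa^{-2})\to0 .$$

Lemma A.1 and $v<1/3$ also give

$$\sum_iu_i^4=O_p\big(\kappa\nu_n^2\cdot n\nu_n^2+nh^5+n\kappa^{-8}\big)=o_p(1). \tag{9}$$

In the link model, Taylor's formula gives, for small $u$,

$$\psi_i(u)-e_i+\gamma_iu=U_iF''(\eta_i)u+O\big((1+|U_i|)u^2\big).$$

Conditional second moments show that

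$$\Big|\sum_ia_iU_iF''(\eta_i)\xi_i\Big|=O_p(\sqrt\kappa),\qquad\sum_ia_iU_iF''(\eta_i)\pi_i=O_p(h+\kappa^{-2}).$$

The linear term therefore contributes $O_p(\bar u_n)$. The remainder contributes $o_p(1)$ by the Cauchy–Schwarz inequality, (9), and $\sum_ia_i^2(1+|U_i|)^2=O_p(1)$. This proves the first claim. The second follows from $|\psi_i(u_i)-e_i|\le C(1+|U_i|)\bar u_n$.

In the quantile model, $|\psi_i(u_i)-e_i|\le I\{|U_i|\le\bar u_n\}$. This indicator has conditional mean $O(\bar u_n)$, which proves the second claim.

For the first claim, $E_X[\psi_i(u)-e_i]=-\gamma_iu+O(u^2)$ for small nonrandom $u$. By (9), it suffices to show that $\sum_ia_i\{\psi_i(\xi_i'\delta-\pi_i)-e_i\}$ differs from its conditional mean by $o_p(1)$, uniformly over $|\delta|\le\nu_n$. Split each summand as

$$a_i\{\psi_i(-\pi_i)-e_i\}+\zeta_i(\delta),\qquad\zeta_i(\delta)=a_i\{\psi_i(\xi_i'\delta-\pi_i)-\psi_i(-\pi_i)\}.$$

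The sum of the first parts has conditional variance at most $C|a|^2\max_i|\pi_i|=o_p(1)$. The vector $\zeta(\delta)$ takes at most $(2n+1)^D$ values, and

$$|\zeta_i(\delta)|\le|a_i|\,I\{|U_i+\pi_i|\le C\sqrt\kappa\,\nu_n\}.$$

By (7) and Jensen's inequality, the supremum of the centered sum of the $\zeta_i(\delta)$ has conditional mean at most

$$C|a|\big(\kappa\log n\cdot\sqrt\kappa\,\nu_n\big)^{1/2}=C|a|\big(\kappa^2n^{-1/2}\log^3n\big)^{1/2}.$$

This is $o_p(1)$ because $v<1/4$.

**Proof of (iii).** In the link model, $\hat\theta$ is interior to $\Theta_\kappa$ w.p.a.1 by (i). The sum is then zero by the first-order condition.

In the quantile model, optimality gives $\sum_iP_i\psi_i^*=0$ for some $\psi_i^*\in[\tau-1,\tau]$ that equal $\psi_i(P_i'\hat\delta-b_i)$ at all nonzero residuals. Almost surely at most $D$ residuals vanish. Otherwise some $D+1$ responses would lie in a proper subspace determined by the design, although they have a joint conditional density. Write $a=\mathbf Py$, so that $|y|\le C|a|/\sqrt n$. The absolute value of the sum is at most

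$$D\max_i|a_i|\le C\kappa^{3/2}|a|/\sqrt n=o_p(1).\qquad\blacksquare$$
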